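\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\axiom}[2]{\begin{quote}\itshape\textbf{#1}: #2\end{quote}}

\title{An Axiomatic Characterization of Walk-Based Centralities\\ on Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many centrality measures add up the walks that end in a node, with coefficients that depend on their length.
Several such measures have been axiomatized individually.
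In this paper, we characterize the whole class, among non-negative measures on finite graphs with real node and edge weights.
We take the axiom system of Wąs and Skibski and replace Node Combination by Lumping, which merges nodes only when their outgoing edges cannot be told apart after the merge.
Lumping, Locality, Edge Deletion and Edge Compensation characterize power series in the adjacency matrix with non-negative coefficients, applied to the node weights.
With Edge Multiplication in place of Edge Compensation, they characterize, up to scale, the distribution of a random walk at an independent and possibly infinite time.
Neither linearity nor continuity is assumed.
We prove similar theorems for sums of strongly connected graphs and, with two axioms, for undirected graphs without isolated nodes.
With simple additional axioms, the system covers Degree centrality, Beta measure and total communicability alongside the four classic feedback centralities.
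It also shows that Seeley index extends to all directed graphs consistently with the axioms, whereas Eigenvector centrality does not.
\end{abstract}

\section{Introduction}

Which nodes of a network matter most?
Centrality measures answer this question with a number, and there are now so many of them that selecting one is a problem of its own~\citep{BV14}.

Many of the best known measures follow a single recipe: add up the walks that end in a node, with a coefficient that depends on the length.
Degree centrality and Beta measure~\citep{BG00} use walks of length one.
Katz centrality~\citep{K53} and PageRank~\citep{P99} use geometric coefficients.
Total communicability~\citep{BK13} and the heat kernel~\citep{C07} use factorial ones.
Eigenvector centrality~\citep{B72} and Seeley index~\citep{S49} look at the limit of long walks.
General coefficients have been studied under the names of functional rankings~\citep{BBC06} and matrix-function centralities~\citep{EH10}.
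We call measures of this form \emph{walk-based}.

The axiomatic approach has been applied to several members of the class.
There are characterizations of Seeley index~\citep{PV04,AT05}, of Eigenvector or Katz centrality~\citep{K16,DZ17,WS18}, of PageRank~\citep{WS23}, and of Degree centrality and Beta measure~\citep{BG00}.
The closest work is that of \citet{WS21}, who characterized the four classic feedback centralities within one system and asked for an extension to Degree centrality and Beta measure.
Their walk formulas were recently used to define group centralities~\citep{KS26}.

These results explain individual measures, but not the recipe they share.
The central axioms, Node Combination in \citep{WS21} and Edge Swap in \citep{WS23}, consult the centralities to decide how or whether the graph is modified.
Feedback is thereby built into the system, and most walk-based measures are excluded from the start.
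\citet{BJT16} do treat families of measures, but their axioms are stated relative to a given statistic, such as the vector of walk counts.
They leave open why a measure should count walks at all.

\begin{table}[t]
\centering
\begin{tabular}{l|l||l|c}
Graphs & Axioms & Measures & Theorem\\
\hline
all, or all with $\lambda<\rho$ & LOC, ED, LU, EC & $\sum_t\alpha_t\,bA^t$ & \ref{thm:par}\\
all & LOC, ED, LU, EM & $b\,\mu(P)$ & \ref{thm:dist}\\
without sinks, or $\G^{SI}$ & LOC, LU, EM & $b\,\mu(P)$ & \ref{thm:sc}\\
$\G^{EV}$ & LOC, LU, EC & $b\,\mu^\lambda(A/\lambda)$ & \ref{thm:sc}\\
undirected, no isolated nodes & LOC, CO & $b\,\mu(P)+\xi\deg$ & \ref{thm:und}
\end{tabular}
\caption{The characterizations. The axioms are Locality (LOC), Edge Deletion (ED), Lumping (LU), Edge Compensation (EC), Edge Multiplication (EM) and Contraction (CO). Here $b$ is the vector of node weights, $A$ and $P$ are the adjacency and transition matrices, and $\mu$ is a distribution of finite and infinite walk lengths (see Section~\ref{sec:prelim}).}
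\label{tab:summary}
\end{table}

In this paper, we derive the recipe from invariance axioms.
We replace Node Combination by \emph{Lumping}, which merges nodes only when the outcome does not depend on their centralities.
Together with three axioms of \citet{WS21}, it is satisfied by the walk-based measures and by no other non-negative measure on weighted graphs.
Table~\ref{tab:summary} gives the precise forms.
Individual measures are then selected by simple additional axioms.
In particular, we obtain the extension to Degree centrality and Beta measure.

The operation behind Lumping is classic in the theory of Markov chains~\citep{KS60}, and it is known that PageRank behaves well under such maps~\citep{BLSV06}.
Our theorems are converses of this kind of statement.
In particular, for finite Markov chains, every non-negative rule that respects disjoint unions and lumpings is a multiple of the law of the chain at an independent, possibly infinite, time.

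\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{WS21}, written in terms of row vectors.

\subsection{Graphs}

A \emph{graph} $G=(A,b)$ on a finite non-empty set $V$ consists of a non-negative real $V\times V$ matrix $A$ and a non-negative row vector $b$ of \emph{node weights}.
A pair $(u,v)$ with $A(u,v)>0$ is an \emph{edge} of weight $A(u,v)$.
Loops are allowed.
The \emph{out-degree} of $u$ is $\deg(u)=\sum_vA(u,v)$, and $u$ is a \emph{sink} if $\deg(u)=0$.
The \emph{transition matrix} $P$ is given by $P(u,v)=A(u,v)/\deg(u)$, with zero rows at sinks.
We write $\lambda=\lambda(A)$ for the spectral radius, $A_U$ for the restriction of $A$ to $U\times U$, $\delta_v$ for the unit row vector at $v$, and $G+G'$ for the \emph{sum} (disjoint union) of graphs.

A \emph{walk} of length $t\ge0$ is a sequence $\omega=(\omega_0,\dots,\omega_t)$ in which consecutive nodes form edges.
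Its \emph{weight} is $c(\omega)=\prod_{i<t}A(\omega_i,\omega_{i+1})$, and its \emph{degree sequence} is $\bd(\omega)=(\deg(\omega_0),\dots,\deg(\omega_{t-1}))$.
If a walk of positive length leads from $u$ to $v$, then $v$ is a \emph{successor} of $u$ and $u$ is a \emph{predecessor} of $v$.
The set of successors of $u$ is $S(u)$.
A set of nodes is \emph{closed} if no edge leaves it.
A \emph{trap} is a non-empty set $C$ with $S(u)=C$ for every $u\in C$.
The graph is \emph{strongly connected} if $V$ is a trap.

We consider the following classes.
\begin{itemize}
\item $\G_\rho$, for $0<\rho\le\infty$, contains the graphs with $\lambda<\rho$. The class of all graphs is $\G=\G_\infty$.
\item $\G^{SI}$ contains the sums of strongly connected graphs, and $\G^{EV}$ those sums in which all summands have the same spectral radius.
\item $\G^U$ contains the undirected graphs without isolated nodes, i.e., $A$ is symmetric and has no zero row.
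\end{itemize}

\subsection{Walk-based centralities}

A \emph{centrality measure} $F$ on a class of graphs assigns to every $G$ in the class a non-negative row vector $F(G)=(F_v(G))_{v\in V}$.
The following measures are our main examples, with $a\ge0$ a parameter.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|ll}
Degree centrality & $bA$ & Beta measure & $bP$\\
Katz centrality & $\sum_t a^t\,bA^t$ & PageRank & $\sum_t a^t\,bP^t$\\
Total communicability & $b\,e^{aA}$ & Heat kernel & $b\,e^{a(P-I)}$\\
Eigenvector centrality & $\lim_T\frac1T\sum_{t<T}b(A/\lambda)^t$ & Seeley index & $\lim_T\frac1T\sum_{t<T}bP^t$
\end{tabular}
\end{center}
Katz centrality requires $a\lambda<1$ and PageRank requires $a<1$.
Eigenvector centrality and Seeley index are defined on $\G^{EV}$ and $\G^{SI}$, respectively.
Following \citet{WS21}, we call the measures on the left \emph{parallel} and those on the right \emph{distributed}.

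More generally, let $\alpha$ be a non-negative function on finite (possibly empty) sequences of positive reals.
The \emph{walk sum} with coefficients $\alpha$ is
\[
W^\alpha_v(G)=\sum_{\omega\text{ ends in }v}b(\omega_0)\,c(\omega)\,\alpha(\bd(\omega)).
\]
Both $bA^t$ and $bP^t$ are walk sums: let $\alpha(d_0,\dots,d_{t-1})$ equal $1$ or $1/(d_0\cdots d_{t-1})$, and let $\alpha$ vanish on sequences of other lengths.

\subsection{Walks of infinite length}

Let $X$ be a transition matrix, or $X=A/\lambda$ for a graph in $\G^{EV}$.
In the second case $X$ is diagonally similar to a stochastic matrix.
In both cases there is $\tau\ge1$ such that $\Pi=\lim_kX^{k\tau}$ exists.
We may think of $\Pi X^i$ as the effect of infinitely many steps whose number is $i$ modulo $\tau$.
So an infinite length should have a remainder modulo every integer.

\begin{definition}
A \emph{clock} $\mu$ consists of a summable sequence $\mu_0,\mu_1,\ldots\ge0$ and of numbers $\nu(i,n)\ge0$, for $n\ge1$ and $i\in\Z_n$, such that $\nu(i,n)=\sum_{j\in\Z_m,\,j\equiv i\ (\mathrm{mod}\ n)}\nu(j,m)$ whenever $n$ divides $m$.
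Its \emph{mass} is $\sum_t\mu_t+\nu(0,1)$, and
\[
\mu(X)=\sum_{t=0}^\infty\mu_tX^t+\sum_{i=0}^{\tau-1}\nu(i,\tau)\,\Pi X^i .
\]
\end{definition}

The matrix $\mu(X)$ does not depend on the choice of $\tau$, because $\Pi$ does not and $\Pi X^\tau=\Pi$.
For a clock of mass one, $b\,\mu(P)$ describes a random walk that starts from $b$ and is observed at an independent random time.
The walk disappears if it has to leave a sink.
The \emph{uniform clock}, with $\mu_t=0$ and $\nu(i,n)=1/n$, gives Seeley index and Eigenvector centrality.
In algebraic terms, a clock is a finite measure on the free profinite monoid with one generator~\citep{A94}, but we will not need this description.

\section{Axioms}

When a measure is defined on a subclass of graphs, an axiom is required only if all graphs in its statement belong to that subclass.

We begin with the operation used in the new axiom.
For a map $\varphi:V\to V'$, let $\Phi$ be the $V\times V'$ matrix with $\Phi(u,y)=1$ if $\varphi(u)=y$ and $0$ otherwise.
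A surjection $\varphi$ is a \emph{lumping} of $G=(A,b)$ onto $G'=(A',b')$ if
\[
A\Phi=\Phi A'\qquad\text{and}\qquad b'=b\Phi .
\]
In words, every node of a block $\varphi^{-1}(x)$ sends the same total weight $A'(x,y)$ to the block $\varphi^{-1}(y)$, and node weights are summed within blocks.
For example, merging opposite nodes lumps a cycle of six unit edges onto a cycle of three.
A lumping preserves out-degrees, so it also satisfies $P\Phi=\Phi P'$.

The three general axioms are as follows.

\axiom{Locality (LOC)}{For all disjoint graphs $G,G'$ and every node $v$ of $G$ we have $F_v(G+G')=F_v(G)$.}
\axiom{Edge Deletion (ED)}{If $G'$ is $G$ with an edge $(u,w)$ removed, then $F_v(G')=F_v(G)$ for every $v\notin S(u)$.}
\axiom{Lumping (LU)}{If $\varphi$ is a lumping of $G$ onto $G'$, then $F_y(G')=\sum_{v\in\varphi^{-1}(y)}F_v(G)$ for every node $y$ of $G'$.}

Locality is due to \citet{S19} and Edge Deletion to \citet{WS23}.
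Lumping takes the place of Node Combination.
That axiom averages the outgoing edges of the merged nodes in proportion to their centralities and requires centralities to add up.
If we merge every block of a partition in this way, the resulting graph is the same for all positive proportions exactly when the partition defines a lumping.
Thus, Lumping keeps the merges that can be performed without knowing the measure.
Unlike Node Combination, it places no condition on the out-degrees of successors.

The next two axioms separate distributed measures from parallel ones.
We state them for all nodes at once, which is equivalent to their one-node versions in \citep{WS21}.

\axiom{Edge Multiplication (EM)}{$F(DA,b)=F(A,b)$ for every positive diagonal matrix $D$.}
\axiom{Edge Compensation (EC)}{$F(D^{-1}AD,bD)=F(A,b)D$ for every positive diagonal matrix $D$.}

Edge Multiplication says that only the proportions between the outgoing edges of a node matter.
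Edge Compensation says that each node may use its own unit of measurement.

A lumping of an undirected graph need not be undirected.
On $\G^U$ we therefore use the usual contraction, in which the weights of merged edges are summed.

\axiom{Contraction (CO)}{If $\varphi$ is a surjection such that nodes in the same block have equal rows in $P\Phi$, then $F(\Phi^\top A\Phi,\,b\Phi)=F(A,b)\Phi$.}

The remaining axioms serve only to select individual measures.
The first two are the borderline axioms of \citet{WS21}.
Two nodes are \emph{tied} if their centralities are equal.

\axiom{Baseline (BL)}{Every isolated node $v$ has $F_v(G)=b(v)$.}
\axiom{Cycle (CY)}{If $G$ is a directed cycle with equal edge weights, then every node has centrality $\sum_ub(u)/|V|$.}
\axiom{Direct Edge Deletion (DED)}{Removing an edge $(u,w)$ does not change the centrality of any node $v$ with $A(u,v)=0$.}
\axiom{Delay (DL)}{For every node $v$, add a new node $v'$ with one edge $(v',v)$ of weight $1$, and move the node weight of $v$ to $v'$. Then nodes that were tied remain tied.}
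\axiom{Loop Addition (LA)}{Nodes tied in $(A,b)$ are tied in $(A+yI,b)$ for every $y>0$.}

\section{Main results}

This section states the theorems and explains the ideas behind them.
Complete proofs are in the appendix.

The three general axioms already force a measure to count walks, except possibly inside traps.

\begin{theorem}\label{thm:gen}
Let $0<\rho\le\infty$.
If a centrality measure $F$ on $\G_\rho$ satisfies LOC, ED and LU, then there is a unique $\alpha$ such that $F_v(G)=W^\alpha_v(G)$ for every $G\in\G_\rho$ and every node $v$ that lies in no trap.
In traps, $F_v(G)\ge W_v^\alpha(G)$.
Conversely, every walk sum that is finite on $\G_\rho$ satisfies LOC, ED and LU.
\end{theorem}

Adding Edge Compensation or Edge Multiplication determines the measure at every node.

\begin{theorem}\label{thm:par}
Let $0<\rho\le\infty$.
A centrality measure on $\G_\rho$ satisfies LOC, ED, LU and EC if and only if
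\[
F(G)=\sum_{t=0}^\infty\alpha_t\,bA^t
\]
for a power series $\sum_t\alpha_tx^t$ with non-negative coefficients and radius of convergence at least $\rho$.
The series is unique.
\end{theorem}

\begin{theorem}\label{thm:dist}
A centrality measure on $\G$ satisfies LOC, ED, LU and EM if and only if $F(G)=b\,\mu(P)$ for a clock $\mu$.
The clock is unique.
\end{theorem}

So walks of infinite length appear in the distributed case and cannot appear in the parallel one.
The uniform clock also shows that the exception for traps in Theorem~\ref{thm:gen} is needed.

We first show that $F$ is linear in the node weights (Lemma~\ref{lem:kernel}).
Next, we feed the weight into the graph through a new node.
The result is a new measure that satisfies the same general axioms, and $F$ equals a multiple of $b$ plus one step of a walk followed by such a measure (Lemma~\ref{lem:step}).
After $T$ repetitions we have the walks shorter than $T$ and a non-negative remainder.
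To bound the remainder, we attach upstream a copy of the graph in which walks decay more slowly by a factor $\theta>1$ per step.
Centralities in the enlarged graph are finite, so the remainder is $O(\theta^{-T})$.

Inside a trap this argument fails for distributed measures.
On the classes $\G^{SI}$ and $\G^{EV}$ it cannot even start, since they contain no node without incoming edges.
Both difficulties are resolved by the next theorem.

\begin{theorem}\label{thm:sc}\leavevmode
\begin{itemize}
\item[a.] A centrality measure on $\G^{SI}$, or on the class of all graphs without sinks, satisfies LOC, LU and EM if and only if $F(G)=b\,\mu(P)$ for a clock $\mu$.
\item[b.] A centrality measure on $\G^{EV}$ satisfies LOC, LU and EC if and only if $F(G)=b\,\mu^{\lambda}(A/\lambda)$ for a family of clocks $(\mu^\lambda)_{\lambda>0}$.
\end{itemize}
The clocks are unique.
\end{theorem}

Here we drive the random walk by independent random letters, each of which tells every node where to go.
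We build one large graph that lumps both onto the given graph and onto a graph that only records the recent letters.
On the latter, the axioms determine the measure up to constants that do not depend on the letters (Lemma~\ref{lem:word}).
A long random word almost always determines the position of the walk once its cyclic class is known, as in the method of \citet{PW96}.
Hence, the same constants describe the given graph with a vanishing error (Lemma~\ref{lem:rec}).

All these auxiliary graphs are directed.
Nevertheless, a different argument gives a characterization within undirected graphs.

\begin{theorem}\label{thm:und}
A centrality measure on $\G^U$ satisfies LOC and CO if and only if
\[
F(G)=\sum_{t=0}^\infty\mu_t\,bP^t+\nu_0\lim_{k\to\infty}bP^{2k}+\nu_1\lim_{k\to\infty}bP^{2k+1}+\xi\deg
\]
for non-negative constants $\mu_t,\nu_0,\nu_1,\xi$ with $\sum_t\mu_t<\infty$.
\end{theorem}

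The proof approximates an eigenvector of $P$ by a sum of two-valued eigenvectors of a larger graph, each of which is a lumping onto a two-node graph.
This shows that the measure is given by a function of $P$ (Lemma~\ref{lem:spec}).
Non-negativity then identifies the function (Lemma~\ref{lem:pos}).

We now turn to individual measures.

\begin{theorem}\label{thm:named}\leavevmode
\begin{itemize}
\item[a.] On $\G$, the measures that satisfy LOC, DED, LU and EC (respectively, EM) and vanish on isolated nodes are exactly the non-negative multiples of Degree centrality (respectively, Beta measure).
\item[b.] On $\G$, the axioms LOC, ED, LU, EM, BL and DL characterize PageRank with some $a\in[0,1)$.
On $\G_\rho$ with $\rho<\infty$, the same axioms with EC in place of EM characterize Katz centrality with some $a\in[0,1/\rho]$.
\item[c.] On $\G$, the axioms LOC, ED, LU, EC, BL and LA characterize total communicability with some $a\ge0$.
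\item[d.] The axioms LOC, LU, EM and CY characterize Seeley index on $\G^{SI}$.
The axioms LOC, LU, EC and CY characterize Eigenvector centrality on $\G^{EV}$.
\end{itemize}
\end{theorem}

The two measures in part \emph{d} look alike on their usual domains, but only one of them can be extended.

\begin{theorem}\label{thm:ext}\leavevmode
\begin{itemize}
\item[a.] The only measure on $\G$ that satisfies LOC, ED, LU, EM and CY is $\lim_T\frac1T\sum_{t<T}bP^t$.
\item[b.] Let $0<\rho\le\infty$. Suppose a measure on $\G_\rho$ satisfies LOC, ED, LU and EC, and ties all nodes of every directed cycle in $\G_\rho$ with equal edge weights. Then it is identically zero.
In particular, no normalization of Eigenvector centrality has an extension to $\G$ that satisfies these four axioms.
\end{itemize}
\end{theorem}

Two examples clarify the role of the axioms.
Edge Deletion cannot be dropped from Theorems~\ref{thm:gen}--\ref{thm:dist}, since the measure equal to $b(v)$ at sinks and to $0$ elsewhere satisfies LOC, LU, EM and EC.
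Also, in Theorem~\ref{thm:dist} Lumping cannot be weakened to Node Redirect~\citep{WS23}, its special case that merges two nodes with identical outgoing edges.
Indeed, $F_v(G)=P(v,v)$ satisfies LOC, ED, EM and Node Redirect.

Our theorems have analogues in other areas.
For finite sets with a self-map, operations that commute with homomorphisms are profinite powers~\citep{R82,A94}, and Theorem~\ref{thm:sc} can be read as a probabilistic counterpart.
In noncommutative function theory, power series arise from compatibility with all linear intertwiners and local boundedness~\citep{KV14}.
Theorem~\ref{thm:par} has only lumpings and rescalings at its disposal, and assumes no boundedness.
\citet{BH08} studied which entire functions preserve non-negative matrices, whereas for us the main difficulty is that the measure is not known to be a matrix function.
Finally, the functions in Lemma~\ref{lem:pos} are those that \citet{CR78} found in their version of Schoenberg's theorem without continuity.
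Our proofs use none of these results.

\section{Conclusions}

We showed that, on weighted graphs, consistency under lumping and a few known axioms force a non-negative centrality measure to count walks.
The only remaining freedom is the distribution of their lengths, which on $\G^{EV}$ may depend on $\lambda$, and a degree term on undirected graphs.
The classic measures correspond to particular distributions, each selected by simple axioms.

Several questions remain.
Our proofs use loops and real weights, and we do not know what the axioms allow on simple unweighted graphs.
We have not classified the behavior inside traps when neither EM nor EC is assumed.
It would also be interesting to find a weakening of Lumping that admits measures based on closed walks or on first visits and still leads to a full description.

\begin{thebibliography}{99}
\small
\bibitem[Almeida(1994)]{A94} J.~Almeida. \emph{Finite Semigroups and Universal Algebra}. World Scientific, 1994.
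\bibitem[Altman and Tennenholtz(2005)]{AT05} A.~Altman and M.~Tennenholtz. Ranking systems: the PageRank axioms. In \emph{Proc.\ EC}, 2005.
\bibitem[Baeza-Yates et~al.(2006)]{BBC06} R.~Baeza-Yates, P.~Boldi, and C.~Castillo. Generalizing PageRank: damping functions for link-based ranking algorithms. In \emph{Proc.\ SIGIR}, 2006.
\bibitem[Benzi and Klymko(2013)]{BK13} M.~Benzi and C.~Klymko. Total communicability as a centrality measure. \emph{Journal of Complex Networks}, 1, 2013.
\bibitem[Bharali and Holtz(2008)]{BH08} G.~Bharali and O.~Holtz. Functions preserving nonnegativity of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 30, 2008.
\bibitem[Bloch et~al.(2016)]{BJT16} F.~Bloch, M.~O. Jackson, and P.~Tebaldi. Centrality measures in networks. arXiv:1608.05845, 2016.
\bibitem[Boldi and Vigna(2014)]{BV14} P.~Boldi and S.~Vigna. Axioms for centrality. \emph{Internet Mathematics}, 10, 2014.
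\bibitem[Boldi et~al.(2006)]{BLSV06} P.~Boldi, V.~Lonati, M.~Santini, and S.~Vigna. Graph fibrations, graph isomorphism, and PageRank. \emph{RAIRO Theoretical Informatics and Applications}, 40, 2006.
\bibitem[Bonacich(1972)]{B72} P.~Bonacich. Factoring and weighting approaches to status scores and clique identification. \emph{Journal of Mathematical Sociology}, 2, 1972.
\bibitem[van~den Brink and Gilles(2000)]{BG00} R.~van~den Brink and R.~P. Gilles. Measuring domination in directed networks. \emph{Social Networks}, 22, 2000.
\bibitem[Christensen and Ressel(1978)]{CR78} J.~P.~R. Christensen and P.~Ressel. Functions operating on positive definite matrices and a theorem of Schoenberg. \emph{Transactions of the AMS}, 243, 1978.
\bibitem[Chung(2007)]{C07} F.~Chung. The heat kernel as the pagerank of a graph. \emph{PNAS}, 104, 2007.
\bibitem[Dequiedt and Zenou(2017)]{DZ17} V.~Dequiedt and Y.~Zenou. Local and consistent centrality measures in parameterized networks. \emph{Mathematical Social Sciences}, 88, 2017.
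\bibitem[Estrada and Higham(2010)]{EH10} E.~Estrada and D.~J. Higham. Network properties revealed through matrix functions. \emph{SIAM Review}, 52, 2010.
\bibitem[Kaliuzhnyi-Verbovetskyi and Vinnikov(2014)]{KV14} D.~S. Kaliuzhnyi-Verbovetskyi and V.~Vinnikov. \emph{Foundations of Free Noncommutative Function Theory}. AMS, 2014.
\bibitem[Katz(1953)]{K53} L.~Katz. A new status index derived from sociometric analysis. \emph{Psychometrika}, 18, 1953.
\bibitem[Kemeny and Snell(1960)]{KS60} J.~G. Kemeny and J.~L. Snell. \emph{Finite Markov Chains}. Van Nostrand, 1960.
\bibitem[Kępczyński and Skibski(2026)]{KS26} P.~Kępczyński and O.~Skibski. A unified framework for extending centrality measures to groups. arXiv:2611.06754, 2026.
\bibitem[Kitti(2016)]{K16} M.~Kitti. Axioms for centrality scoring with principal eigenvectors. \emph{Social Choice and Welfare}, 46, 2016.
\bibitem[Page et~al.(1999)]{P99} L.~Page, S.~Brin, R.~Motwani, and T.~Winograd. The PageRank citation ranking: bringing order to the web. Technical report, Stanford InfoLab, 1999.
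\bibitem[Palacios-Huerta and Volij(2004)]{PV04} I.~Palacios-Huerta and O.~Volij. The measurement of intellectual influence. \emph{Econometrica}, 72, 2004.
\bibitem[Propp and Wilson(1996)]{PW96} J.~G. Propp and D.~B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures \& Algorithms}, 9, 1996.
\bibitem[Reiterman(1982)]{R82} J.~Reiterman. The Birkhoff theorem for finite algebras. \emph{Algebra Universalis}, 14, 1982.
\bibitem[Seeley(1949)]{S49} J.~R. Seeley. The net of reciprocal influence: a problem in treating sociometric data. \emph{Canadian Journal of Psychology}, 3, 1949.
\bibitem[Skibski et~al.(2019)]{S19} O.~Skibski, T.~Rahwan, T.~P. Michalak, and M.~Yokoo. Attachment centrality: measure for connectivity in networks. \emph{Artificial Intelligence}, 274, 2019.
\bibitem[Wąs and Skibski(2018)]{WS18} T.~Wąs and O.~Skibski. An axiomatization of the eigenvector and Katz centralities. In \emph{Proc.\ AAAI}, 2018.
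\bibitem[Wąs and Skibski(2021)]{WS21} T.~Wąs and O.~Skibski. An axiom system for feedback centralities. In \emph{Proc.\ IJCAI}, 2021. Extended version: arXiv:2105.03146.
\bibitem[Wąs and Skibski(2023)]{WS23} T.~Wąs and O.~Skibski. Axiomatic characterization of PageRank. \emph{Artificial Intelligence}, 318, 2023.
\end{thebibliography}

\clearpage
\appendix
\section{Proofs}

Section~\ref{app:basic} collects basic facts and shows that the measures satisfy the axioms.
Sections~\ref{app:walk}--\ref{app:und} prove the converse implications, and Section~\ref{app:named} treats individual measures.

We often use Cauchy's theorem in the following form.
Let $h$ be a non-negative function on an interval with left end $0$, such that $h(x+y)=h(x)+h(y)$ whenever all three values are defined.
Then $h$ is linear, since it is monotone and homogeneous over the rationals.
We also use the Perron--Frobenius theorem and the standard structure theory of finite Markov chains~\citep{KS60}.

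We write $\mathcal S$ for the class of stochastic matrices, also called \emph{chains}, and $\mathcal R$ for the sums of strongly connected chains.
A chain with a strictly positive stationary vector belongs to $\mathcal R$.
We denote by $C_n$ the directed cycle on $\Z_n$ with unit edge weights.
For $-1\le\theta<1$, we denote by $K_\theta$ the chain on $\{1,-1\}$ that changes its state with probability $(1-\theta)/2$.
The column vector $(1,-1)^\top$ is an eigenvector of $K_\theta$ with eigenvalue $\theta$.

\subsection{Clocks, walk sums and linearity}\label{app:basic}

For a clock $\mu$, let $\bar\mu(i,n)=\nu(i,n)+\sum_{t\equiv i\ (\mathrm{mod}\ n)}\mu_t$.
Observe that $\mu(C_n)(0,i)=\bar\mu(i,n)$.

\begin{lemma}\label{lem:clock}\leavevmode
\begin{itemize}
\item[a.] For every clock $\mu$ there are polynomials $p_k$ with non-negative coefficients such that $p_k(X)\to\mu(X)$ for every $X$.
\item[b.] Every sequence of clocks of bounded mass has a subsequence $(\mu^k)$ such that, for some clock $\mu$, we have $\mu^k(X)\to\mu(X)$ for every $X$.
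\item[c.] A clock is determined by its values on strongly connected chains.
\end{itemize}
\end{lemma}
\begin{proof}
By the choice of $\tau$ we have $X^t-\Pi X^t\to0$.
For \emph{a}, it therefore suffices to take $p_k(x)=\sum_{t\le k}\mu_tx^t+\sum_{0\le i<k!}\nu(i,k!)\,x^{k!+i}$.

For \emph{b}, choose a subsequence along which all the numbers $\mu^k_t$ and $\bar\mu^k(i,n)$ converge.
Call the limits $\mu_t$ and $\bar\mu(i,n)$, and put $\nu(i,n)=\bar\mu(i,n)-\sum_{t\equiv i}\mu_t$.
These numbers are non-negative by Fatou's lemma and inherit the consistency condition, so they define a clock.
Every clock satisfies
\[
\mu(X)=\sum_t\mu_t\,(X^t-\Pi X^t)+\sum_{i<\tau}\bar\mu(i,\tau)\,\Pi X^i .
\]
The masses are bounded and $X^t-\Pi X^t\to0$, so we can pass to the limit in this formula.

For \emph{c}, if $|\theta|<1$ then $\mu(K_\theta)$ multiplies $(1,-1)^\top$ by $\sum_t\mu_t\theta^t$.
This determines every $\mu_t$.
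The cycles determine $\bar\mu$, and hence $\nu$.
\end{proof}

\begin{lemma}\label{lem:sound}
The measures in Theorems~\ref{thm:gen}--\ref{thm:und} satisfy the corresponding axioms.
\end{lemma}
\begin{proof}
A walk sum clearly satisfies LOC.
If $v\notin S(u)$, then no walk that ends in $v$ uses an edge leaving $u$, and $\deg(u)$ does not enter its degree sequence.
This gives ED.
For LU, let $A_{[d]}$ be $A$ with all rows of sum other than $d$ replaced by zeros.
Then $W^\alpha(G)=\sum_{\bd}\alpha(\bd)\,bA_{[d_0]}\cdots A_{[d_{t-1}]}$.
A lumping preserves out-degrees, so $A_{[d]}\Phi=\Phi A'_{[d]}$, and LU follows.

In particular, $bA^t$ and $bP^t$ satisfy LOC, ED and LU.
The first also satisfies EC and the second EM.
Each of these axioms is a linear identity between the values on two graphs, so it passes to non-negative combinations and pointwise limits.
By Lemma~\ref{lem:clock}a this covers clocks.
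On $\G^{EV}$ the coefficients may depend on $\lambda$, because the two graphs always have the same $\lambda$.
For a lumping this holds since a positive eigenvector $h$ of $A'$ gives a positive eigenvector $\Phi h$ of $A$.

For CO, write $P\Phi=\Phi P'$ and $A=DP$, where $D$ is the diagonal matrix of degrees.
Then $\Phi^\top A\Phi=(\Phi^\top D\Phi)P'$.
So degrees add up, and $P'$ is the transition matrix of the contracted graph.
Thus $\deg$, $bP^t$ and the limits in Theorem~\ref{thm:und} satisfy CO.
These limits exist because $P$ is diagonalizable with eigenvalues in $[-1,1]$.
\end{proof}

A \emph{morphism} from $A$ to $B$ is a map $\varphi$, not necessarily onto, with $A\Phi=\Phi B$.
A \emph{kernel} on a class of matrices assigns to each $A$ a non-negative matrix $M(A)$ on the same nodes, so that
\begin{equation}\label{eq:kernel}
M(A)\,\Phi=\Phi\,M(B)\qquad\text{for every morphism from $A$ to $B$.}
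\end{equation}
We say that $M$ satisfies an axiom if the measure $bM(A)$ does.
The next proof uses the idea of merging two copies of a graph from \citep{WS21}.

\begin{lemma}\label{lem:kernel}
If $F$ satisfies LOC and LU on $\G_\rho$, $\mathcal S$ or $\mathcal R$, then $F(A,b)=bM(A)$ for a kernel $M$.
\end{lemma}
\begin{proof}
Renaming the nodes is a lumping, so $F$ respects isomorphisms.
Folding the sum of two copies $(A,b)$ and $(A,b')$ onto $(A,b+b')$ is a lumping too.
Hence $F(A,b+b')=F(A,b)+F(A,b')$, and by Cauchy's theorem $F(A,b)=bM(A)$ with $M(A)\ge0$.
Given a morphism $\varphi$ from $A$ to $B$, the map equal to $\varphi$ on $A$ and to the identity on $B$ lumps $(A,b)+(B,0)$ onto $(B,b\Phi)$.
Thus $bM(A)\Phi=b\Phi M(B)$ for all $b$.
\end{proof}

We record two consequences of~\eqref{eq:kernel}.
First, the inclusion of a closed set $U$ is a morphism.
So for $u\in U$ the row $M(A)(u,\cdot)$ equals $M(A_U)(u,\cdot)$ extended by zeros.
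In particular, $M(A)(u,v)=0$ unless $v\in\{u\}\cup S(u)$.
Second, every chain lumps onto $C_1$.
So on chains all rows of $M$ have the same sum $\kappa=M(C_1)$, which we call the \emph{mass} of $M$.

\subsection{Proof of Theorems~\ref{thm:gen} and~\ref{thm:par}}\label{app:walk}

For a non-negative row vector $q$ on $V$, let $A[q]$ be $A$ with a new node $s$ that has no incoming edges and has outgoing weights $q$.
For a kernel $M$ and $d>0$, define
\[
M^d(A)(v,w)=\tfrac1d\,M(A[d\delta_v])(s,w)\qquad\text{for }v,w\in V .
\]
On $\mathcal S$ we use only $d=1$.

\begin{lemma}\label{lem:step}
Let $M$ be (I) a kernel on $\G_\rho$ that satisfies ED, or (II) a kernel on $\mathcal S$.
Then $M^d$ is a kernel of the same type, and there is a constant $\iota(M)\ge0$ such that for all $A$ and $u$
\[
M(A)(u,\cdot)=\iota(M)\,\delta_u+\sum_{v:\,A(u,v)>0}A(u,v)\,M^{\deg(u)}(A)(v,\cdot).
\]
\end{lemma}
\begin{proof}
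A morphism $\varphi$ from $A$ to $B$ extends to a morphism from $A[d\delta_v]$ to $B[d\delta_{\varphi(v)}]$ that fixes $s$.
So $M^d$ is a kernel.
Adding $s$ does not change the successors of other nodes, so in case (I) $M^d$ inherits ED.
All graphs constructed below stay in the class under consideration.

We will \emph{collapse} a non-empty closed set $U$, i.e., replace it by one node that receives all edges entering $U$.
This node is a sink in case (I) and has a unit loop in case (II).
Collapsing does not change the entries of $M$ between nodes outside $U$.
In case (II) this holds because collapsing is a lumping.
In case (I) we first delete all edges inside $U$, using ED, and then merge the resulting sinks, which is a lumping.

The entry $M(A[q])(s,s)$ is a constant $\iota(M)$.
In case (II) this follows by collapsing $V$.
In case (I), $s$ is not a successor of any node, so we can delete all edges, and $\iota(M)$ is the value of $M$ on a single isolated node.
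This proves the formula when $u$ is a sink, since then $\{u\}$ is closed.

Now let $d=\deg(u)>0$.
Take nodes $v_1,\dots,v_k$, not necessarily distinct, and positive numbers $x_1,\dots,x_k$ with sum $d$.
Let $H$ consist of $s$ and $k$ disjoint copies of $A$, with an edge of weight $x_i$ from $s$ to the node $v_i$ of the $i$-th copy.
Collapsing all other copies shows that the part of the row $M(H)(s,\cdot)$ in the $i$-th copy depends only on $v_i$ and $x_i$.
Call it $h(v_i,x_i)$.
If $v_1=v_2$, then folding the first two copies together is a lumping.
Hence $h(v,x+y)=h(v,x)+h(v,y)$ for $x,y>0$ with $x+y\le d$, and by Cauchy's theorem
\[
h(v,x)=\tfrac xd\,h(v,d)=x\,M^d(A)(v,\cdot).
\]
Folding all copies together lumps $H$ onto $A[q]$ with $q=\sum_ix_i\delta_{v_i}$.
So the part of $M(A[q])(s,\cdot)$ in $V$ equals $\sum_vq(v)M^d(A)(v,\cdot)$.
For $q=A(u,\cdot)$, merging $s$ into $u$ lumps $A[q]$ onto $A$, and the formula follows from~\eqref{eq:kernel}.
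\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $M$ be the kernel of $F$.
For $\bd=(d_0,\dots,d_{t-1})$, put $M^{\bd}=(\cdots(M^{d_0})^{d_1}\cdots)^{d_{t-1}}$ and $\alpha(\bd)=\iota(M^{\bd})$.
Applying Lemma~\ref{lem:step} $T\ge1$ times, we get
\begin{equation}\label{eq:expand}
M(A)(u,v)=\sum_{\substack{\omega\text{ from $u$ to $v$}\\ \text{of length}<T}}c(\omega)\,\alpha(\bd(\omega))+R_T(A)(u,v),
\end{equation}
where
\[
R_T(A)(u,v)=\sum_{\substack{\omega\text{ from }u\\ \text{of length }T}}c(\omega)\,M^{\bd(\omega)}(A)(\omega_T,v).
\]
All terms are non-negative, so $W^\alpha\le F$ and $R_T\le M$.

Suppose $v$ lies in no trap, and let $U$ be the set of its predecessors.
We show that $R_T(A)(u,v)\to0$.
A walk contributes to $R_T(A)(u,v)$ only if $v\in\{\omega_T\}\cup S(\omega_T)$, and then $\omega_0,\dots,\omega_{T-1}\in U$.
So we may assume $u\in U$.
We have $\lambda(P_U)<1$.
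Indeed, otherwise $U$ would contain a trap, and $v$, being a successor of its nodes, would lie in it.
Choose $\theta>1$ with $\theta\lambda(P_U)<1$ and $\theta\lambda(A)<\rho$.
The column vector $h=(I-\theta P_U)^{-1}\one$ satisfies $h\ge\one$ and $\theta P_Uh=h-\one$.

Extend $A$ to $\tilde A$ by adding a node $x'$ for every $x\in U$, with
\[
\tilde A(x',y')=\theta A(x,y)\frac{h(y)}{h(x)}\quad(y\in U),\qquad
\tilde A(x',y)=\frac{\deg(x)}{|V|\,h(x)}\quad(y\in V).
\]
The equation for $h$ gives $\deg(x')=\deg(x)$.
The set $V$ is closed in $\tilde A$, and the new diagonal block is similar to $\theta A_U$.
Hence $\lambda(\tilde A)\le\theta\lambda(A)<\rho$.

To each contributing walk $\omega$ assign the walk $(\omega_0',\dots,\omega'_{T-1},\omega_T)$ of $\tilde A$.
This assignment is injective and preserves degree sequences.
The new walk has weight
\[
\theta^{T-1}c(\omega)\,\frac{\deg(\omega_{T-1})}{|V|\,h(u)\,A(\omega_{T-1},\omega_T)}\ \ge\ \frac{\theta^{T-1}c(\omega)}{|V|\,h(u)} .
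\]
Since $V$ is closed, $M^{\bd}(\tilde A)$ and $M^{\bd}(A)$ agree on $V\times V$.
Therefore,
\[
R_T(A)(u,v)\le|V|\,h(u)\,\theta^{1-T}R_T(\tilde A)(u',v)\le|V|\,h(u)\,\theta^{1-T}M(\tilde A)(u',v)\longrightarrow0 .
\]
By~\eqref{eq:expand}, $F_v(G)=W^\alpha_v(G)$.

For uniqueness, take a path with edge weights $d_0,\dots,d_{t-1}$ and $b=\delta_0$, where $0$ is its first node.
Its last node has centrality $d_0\cdots d_{t-1}\alpha(\bd)$.
The converse is Lemma~\ref{lem:sound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
For a kernel, EC states that $M(D^{-1}AD)=D^{-1}M(A)D$.
Rescaling only the node $s$ shows that $M^d=M^1$ for all $d$.
The kernel $M^1$ satisfies EC as well.
Indeed, if $\bar D$ extends $D$ by $\bar D(s,s)=D(v,v)$, then $(D^{-1}AD)[\delta_v]=\bar D^{-1}A[\delta_v]\bar D$.
By induction, $M^{\bd}$ depends only on the length $t$ of $\bd$.
Call it $M_t$, and let $\alpha_t=\iota(M_t)$.
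Equation~\eqref{eq:expand} becomes
\[
M(A)=\sum_{t<T}\alpha_tA^t+A^TM_T(A).
\]
Choose $r$ with $\lambda(A)<r<\rho$.
Let $\tilde A\in\G_\rho$ be $A$ with a new node $z$ that has a loop of weight $r$ and a unit edge to every node of $V$.
Then $\tilde A^T(z,y)\ge r^{T-1}$ for $y\in V$, and $V$ is closed.
Hence
\[
M(\tilde A)(z,v)\ge\big(\tilde A^TM_T(\tilde A)\big)(z,v)\ge r^{T-1}\sum_{y\in V}M_T(A)(y,v)\qquad\text{for }v\in V.
\]
So $M_T(A)=O(r^{-T})$, and $A^TM_T(A)\to0$ because $r>\lambda(A)$.
Thus $M(A)=\sum_t\alpha_tA^t$.
One-node graphs show that the series converges on $[0,\rho)$ and is unique.
The converse is Lemma~\ref{lem:sound}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:dist} and~\ref{thm:sc}}\label{app:chain}

We determine a kernel first on chains that record letters (Lemma~\ref{lem:word}), then on $\mathcal R$ (Lemma~\ref{lem:rec}), and finally on $\mathcal S$ (Lemma~\ref{lem:stoch}).

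Let $\Lambda_1,\dots,\Lambda_n$ be finite alphabets with at least two letters each, and let $q_j$ be a strictly positive probability vector on $\Lambda_j$.
The \emph{word chain} of depth $n$ has as its states the words $w_1\cdots w_j$ with $1\le j\le n$ and $w_i\in\Lambda_i$.
A word of length $j<n$ is extended by a letter drawn from $q_{j+1}$.
A word of length $n$ is replaced by a one-letter word drawn from $q_1$.
This chain is strongly connected.
We write $[a\preceq w]$ for $1$ if $a$ is a prefix of $w$, and for $0$ otherwise.

\begin{lemma}\label{lem:word}
Let $M$ be a kernel on $\mathcal R$ with mass $\kappa$.
There are constants $\beta_{n,k},\gamma_{n,k}\ge0$, for $1\le k\le n$, with $\sum_k(\beta_{n,k}+\gamma_{n,k})=\kappa$, such that for every word chain $Q$ of depth $n$ and all words $a$ of length $k$ and $w$ of length $n$
\[
M(Q)(a,w)=\beta_{n,k}\,[a\preceq w]\prod_{j>k}q_j(w_j)+\gamma_{n,k}\prod_{j=1}^nq_j(w_j).
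\]
\end{lemma}
\begin{proof}
Fix $n$ and $k$.
Given $w$, merge for each $j$ all words of length $j$ that are not prefixes of $w$.
This lumps $Q$ onto a chain with $2n$ states that depends only on the vector $x=(q_j(w_j))_j\in(0,1)^n$.
The word $w$ forms a block by itself.
So there are functions $f,g\ge0$ on $(0,1)^n$ such that $M(Q)(a,w)=f(x)$ if $a\preceq w$, and $M(Q)(a,w)=g(x)$ otherwise.

Fix $j$ and all coordinates $x_i$ with $i\ne j$, and regard $f$ and $g$ as functions of $x_j$.
Let $y,z>0$ with $y+z<1$.
Take $\Lambda_j$ with three letters of probabilities $y$, $z$, $1-y-z$, and every other $\Lambda_i$ with two letters of probabilities $x_i$, $1-x_i$.
Let $w$ use the first letter of every alphabet, and let $w'$ differ from $w$ by using the second letter of $\Lambda_j$.
Identifying the first two letters of $\Lambda_j$ is a lumping onto another word chain, in which $\{w,w'\}$ is a block.
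We apply~\eqref{eq:kernel} to this block.
If $a$ begins with the last letter of $\Lambda_1$, we get
\[
g(y+z)=g(y)+g(z).
\]
If $a\preceq w$, we get
\[
f(y+z)=f(y)+g(z)\quad\text{for }j\le k,\qquad f(y+z)=f(y)+f(z)\quad\text{for }j>k .
\]
By Cauchy's theorem in each variable, $g(x)=\gamma_{n,k}\prod_jx_j$ with $\gamma_{n,k}\ge0$.
The difference $f-g$ does not depend on $x_1,\dots,x_k$.
It is non-negative, since $f\ge0$ and $g\to0$ as $x_1\to0$.
It is additive in each remaining variable.
So $f-g=\beta_{n,k}\prod_{j>k}x_j$ with $\beta_{n,k}\ge0$.

Finally, the length of a word lumps $Q$ onto $C_n$, so $\beta_{n,k}+\gamma_{n,k}=M(C_n)(k,0)$.
By rotation this equals $M(C_n)(0,-k)$, and these numbers sum to $\kappa$.
\end{proof}

\begin{lemma}\label{lem:rec}
For every kernel $M$ on $\mathcal R$ there is a clock $\mu$ such that $M(P)=\mu(P)$ for all $P\in\mathcal R$.
\end{lemma}
\begin{proof}
Consider the clocks $\mu^n$ of mass $\kappa$ given by
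\[
\mu^n(P)=\sum_{k=1}^n\big(\beta_{n,k}P^{n-k}+\gamma_{n,k}P^{2n-k}\big).
\]
Let $P$ be a strongly connected chain with period $\tau$.
We will show that $\mu^n(P)\to M(P)$ as $n\to\infty$ through multiples of $\tau$.
Lemma~\ref{lem:clock}b, applied along $n=1!,2!,3!,\dots$, then gives one clock that agrees with $M$ on all strongly connected chains, and hence on their sums.

\emph{Step 1: letters.}
Let $\Lambda$ contain two copies of every map $\ell:V\to V$ such that $P(x,\ell(x))>0$ for all $x$.
Give each copy the probability $q(\ell)=\frac12\prod_xP(x,\ell(x))$.
For a word $w$, let $q(w)$ be the product of the probabilities of its letters, and let $x\cdot w$ be the result of applying them to $x$ in order.
If $w$ is a random word of length $t$, then $x\cdot w$ has distribution $P^t(x,\cdot)$.

The set $V$ splits into $\tau$ cyclic classes, and every letter maps each class into the next.
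Call $w$ \emph{merging} if $x\mapsto x\cdot w$ is constant on each class.
Merging words exist.
Indeed, two distinct nodes of one class have walks of equal length to a common node.
Until their first meeting these walks are at different nodes, so a single word can follow both.
Appending such words reduces the size of the image $V\cdot w$ until it has one node in each class.

A word that contains a merging word as a contiguous part is merging.
Hence the probability $\varepsilon_m$ that a random word of length $m$ is not merging is non-increasing and tends to $0$.

Fix $u\in V$.
Every node has an incoming edge, so for every $k\ge1$ there are a node $v$ and a word $a$ of length $k$ with $v\cdot a=u$.
For all $k$ above some threshold $k_0$ we can choose $a$ to be merging.
To do so, apply a merging word to any node, append letters that lead from there to $u$, and prepend letters as needed.

\emph{Step 2: splitting by time.}
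Let $n>2k_0$ be a multiple of $\tau$.
Let $\hat P$ be the chain on $V\times\Z_n$ that moves from $(x,i)$ to $(y,i+1)$ with probability $P(x,y)$.
If $\pi$ is the stationary distribution of $P$, then $(x,i)\mapsto\pi(x)$ is stationary for $\hat P$, so $\hat P\in\mathcal R$.
The chain $\hat P$ lumps onto $P$ and is invariant under rotations of $\Z_n$.
Therefore,
\begin{equation}\label{eq:split}
M(P)(u,\cdot)=\sum_{k=1}^nr_k,\qquad\text{where }r_k(y)=M(\hat P)\big((u,k),(y,0)\big).
\end{equation}

\emph{Step 3: a common refinement.}
Fix $k$, choose $v$ and $a$ as in Step~1, and let $C$ be the cyclic class of $v$.
Let $\tilde P$ be the following chain on pairs $(x,w)$, where $x\in C$ and $w$ is a word of length between $1$ and $n$.
It draws a letter $\ell$ from $q$ and moves to $(x,w\ell)$ if $|w|<n$, and to $(x\cdot w,\ell)$ if $|w|=n$.
In the second case $x\cdot w\in C$, because $\tau$ divides $n$.
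The positive vector $\pi(x)q(w)$ is stationary, so $\tilde P\in\mathcal R$.

The map $(x,w)\mapsto(x\cdot w,|w|)$ is a morphism from $\tilde P$ to $\hat P$.
The map $(x,w)\mapsto w$ is a morphism from $\tilde P$ to the word chain with all alphabets equal to $\Lambda$.
For $x\in C$ and $|w|=n$, put $m(x,w)=M(\tilde P)((v,a),(x,w))$.
By the first morphism, $r_k$ is the image of the measure $m$ under $(x,w)\mapsto x\cdot w$.
By the second morphism and Lemma~\ref{lem:word}, the marginal of $m$ on words is
\[
\bar m(w)=\beta_{n,k}\,[a\preceq w]\,q(w_{k+1}\cdots w_n)+\gamma_{n,k}\,q(w).
\]

Compare $m$ with
\[
m'(x,w)=\beta_{n,k}\,\delta_v(x)\,[a\preceq w]\,q(w_{k+1}\cdots w_n)+\gamma_{n,k}\,P^{n-k}(u,x)\,q(w).
\]
The distribution $P^{n-k}(u,\cdot)$ is supported on $C$, since $u=v\cdot a$ and $\tau$ divides $n$.
So $m'$ has the same marginal $\bar m$.
Its image under $(x,w)\mapsto x\cdot w$ is
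\[
r_k'=\beta_{n,k}P^{n-k}(u,\cdot)+\gamma_{n,k}P^{2n-k}(u,\cdot).
\]
For a merging word $w$, the node $x\cdot w$ does not depend on $x\in C$, so $w$ contributes equally to $r_k$ and $r_k'$.
Thus
\[
\|r_k-r_k'\|_1\le2\sum_{w\text{ not merging}}\bar m(w)\le2(\beta_{n,k}+\gamma_{n,k})\,\varepsilon_{\lfloor n/2\rfloor}.
\]
For the term with $\beta_{n,k}$, the last inequality holds because either $k\ge n/2$ and $a$ is merging, or the random suffix has length greater than $n/2$.
Summing over $k$ and using~\eqref{eq:split}, we obtain $\|M(P)(u,\cdot)-\mu^n(P)(u,\cdot)\|_1\le2\kappa\,\varepsilon_{\lfloor n/2\rfloor}\to0$.
\end{proof}

\begin{lemma}\label{lem:stoch}
For every kernel $M$ on $\mathcal S$ there is a clock $\mu$ such that $M(P)=\mu(P)$ for all $P\in\mathcal S$.
\end{lemma}
\begin{proof}
Put $M_0=M$, $M_{t+1}=(M_t)^1$ and $\alpha_t=\iota(M_t)$.
By Lemma~\ref{lem:step},
\[
M(P)=\sum_{t<T}\alpha_tP^t+P^TM_T(P).
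\]
Taking $P=C_1$ shows that $M_T$ has mass $\kappa-\sum_{t<T}\alpha_t$.
By Lemma~\ref{lem:rec}, $M_T$ agrees on $\mathcal R$ with a clock $\eta^T$, which has the same mass.
Shift all lengths and remainders of $\eta^T$ by $T$, and give each length $t<T$ the coefficient $\alpha_t$.
This yields a clock $\mu^T$ of mass $\kappa$ with $\mu^T(P)=\sum_{t<T}\alpha_tP^t+P^T\eta^T(P)$.

Let $P\in\mathcal S$, and let $U$ be the union of its traps.
The set $U$ is closed and $P_U\in\mathcal R$, so the rows of $M_T(P)$ and $\eta^T(P)$ indexed by $U$ coincide.
All rows of both matrices are non-negative with sum at most $\kappa$.
Hence
\[
\|M(P)(u,\cdot)-\mu^T(P)(u,\cdot)\|_1\le2\kappa\sum_{y\notin U}P^T(u,y)\longrightarrow0 .
\]
Lemma~\ref{lem:clock}b completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dist} and~\ref{thm:sc}]
By Lemmas~\ref{lem:sound} and~\ref{lem:clock}c, only the existence of the clocks remains to be shown.

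Under EM we have $F(A,b)=F(P,b)$.
So Theorem~\ref{thm:sc}a follows from Lemmas~\ref{lem:kernel}, \ref{lem:rec} and~\ref{lem:stoch}.

For Theorem~\ref{thm:dist}, let $\mu$ be the clock that describes $F$ on graphs without sinks.
Given any graph $G$, add a node $z$ of weight $0$ with a loop, and an edge from every sink to $z$.
The new graph has no sinks, so $F$ and $b\,\mu(P)$ agree on it.
Both measures satisfy ED and LOC, so neither changes on $V$ when we remove the new edges from the sinks and then the node $z$.
Hence they agree on $G$.

For Theorem~\ref{thm:sc}b, fix $\lambda>0$.
The measure $(P,b)\mapsto F(\lambda P,b)$ satisfies LOC and LU on $\mathcal R$, so it equals $b\,\mu^\lambda(P)$ for a clock $\mu^\lambda$.
Let $(A,b)\in\G^{EV}$ have spectral radius $\lambda$.
There is a positive column vector $h$ with $Ah=\lambda h$.
For $D=\operatorname{diag}(h)$ we have $D^{-1}AD/\lambda\in\mathcal R$.
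By EC,
\[
F(A,b)=bD\,\mu^\lambda(D^{-1}AD/\lambda)\,D^{-1}=b\,\mu^\lambda(A/\lambda).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:und}}\label{app:und}

A chain is \emph{reversible} if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for a positive vector $\pi$.
Let $\mathcal U$ be the class of strongly connected reversible chains.
These are exactly the transition matrices of connected graphs in $\G^U$.
They are diagonalizable with eigenvalues in $[-1,1]$, so $f(P)$ is defined for every function $f:[-1,1]\to\mathbb R$.

In this section, matrices act on functions $g$ on the nodes, viewed as column vectors.
Equation~\eqref{eq:kernel} then reads $M(\tilde P)(g\circ\varphi)=(M(P)g)\circ\varphi$ for a morphism $\varphi$ from $\tilde P$ to $P$.
Every morphism between chains in $\mathcal U$ is onto.

\begin{lemma}\label{lem:spec}
For every kernel $M$ on $\mathcal U$ there is a function $f:[-1,1]\to\mathbb R$ such that $M(P)=f(P)$ for all $P\in\mathcal U$.
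\end{lemma}
\begin{proof}
Let $f(1)=\kappa$.
For $\theta<1$, the matrix $M(K_\theta)$ commutes with the swap of the two states, so it multiplies $(1,-1)^\top$ by a number $f(\theta)$ with $|f(\theta)|\le\kappa$.
It suffices to show that $Pg=\theta g$ implies $M(P)g=f(\theta)g$ for $g\neq0$.
If $\theta=1$, then $g$ is constant.
If $\theta=-1$, then $g$ is a multiple of a morphism onto $K_{-1}$.
In both cases the claim is immediate, so let $|\theta|<1$.

(I) Suppose $g$ takes integer values.
After scaling, they are multiples of $4$.
Let $N$ be a large even number.
Let $R$ be a random integer with mean $N(1-\theta)/4$ that differs from its mean by less than $1$.
Define a chain on pairs $(x,\sigma)$, where $\sigma\in\{1,-1\}^N$ and $\sum_i\sigma_i=g(x)$, as follows.
Draw $y$ from $P(x,\cdot)$ and, independently, $R$.
With $\Delta=(g(x)-g(y))/4$, flip $R+\Delta$ positive and $R-\Delta$ negative coordinates of $\sigma$, chosen uniformly.
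This is possible for large $N$, since $0<(1-\theta)/4<1/2$.
The resulting vector $\sigma'$ has sum $g(x)-4\Delta=g(y)$, and the chain moves to $(y,\sigma')$.

Draw $x$ from the stationary distribution $\pi$, and $\sigma$ uniformly given $x$.
Given $x$, $y$ and $R$, the pair $(\sigma,\sigma')$ is uniform among pairs with sums $g(x),g(y)$ that differ in $2R$ coordinates.
This description is symmetric, so the chain is reversible.
Let $\tilde P\in\mathcal U$ be one of its components.

The projection to $x$ is a morphism to $P$.
The mean of $\Delta$ is $(1-\theta)g(x)/4$.
So a given coordinate of sign $\pm$ is flipped with probability
\[
\frac{N(1-\theta)/4\pm(1-\theta)g(x)/4}{(N\pm g(x))/2}=\frac{1-\theta}{2}.
\]
Hence every coordinate $\sigma_i$ is a morphism to $K_\theta$, and $M(\tilde P)\sigma_i=f(\theta)\sigma_i$.
Summing over $i$ and using $\sum_i\sigma_i=g(x)$, we get $M(P)g=f(\theta)g$.

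(II) Let $g$ be arbitrary.
Fix $L\ge1$ with $|\theta|(L+1)^2<L^2$.
For each $x$ there is a finitely supported distribution $\eta_x$ of a real number $e$, with mean $0$ and variance $L^2$, such that $|e|\le L+1$ and $g(x)+e\in\Z$.
Indeed, take $g(x)\pm s$ with a fair sign, round it at random to a neighboring integer without bias, and subtract $g(x)$.
The variance is continuous in $s$, at most $1/4$ for $s=0$, and at least $L^2$ for $s=L$.
So some $s\in[0,L]$ works.

Define a chain on pairs $(x,e)$ with $\eta_x(e)>0$ by the Sarmanov-type formula
\[
\tilde P\big((x,e),(y,e')\big)=P(x,y)\,\eta_y(e')\,\big(1+\theta ee'/L^2\big).
\]
The last factor is positive, and summing over $e'$ gives $P(x,y)$.
So $\tilde P$ is a strongly connected chain that lumps onto $P$.
It is reversible with respect to $\pi(x)\eta_x(e)$.
The mean of $g(y)+e'$ after a step from $(x,e)$ is $\theta(g(x)+e)$, so case (I) applies to the integer-valued function $g(x)+e$.
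It follows that
\[
\|M(P)g-f(\theta)g\|_\infty=\|M(\tilde P)e-f(\theta)e\|_\infty\le2\kappa(L+1).
\]
The bound depends only on $\kappa$ and $\theta$, so it holds for every multiple of $g$.
Therefore, the left-hand side is $0$.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $f:[-1,1]\to\mathbb R$ be such that $f(P)$ is entrywise non-negative for all $P\in\mathcal U$.
Then there are $\mu_t,\nu_0,\nu_1\ge0$ with $\sum_t\mu_t<\infty$ such that $f(\theta)=\sum_t\mu_t\theta^t$ for $|\theta|<1$, and $f(\theta)=\sum_t\mu_t\theta^t+\nu_0+\nu_1\theta$ for $\theta=\pm1$.
\end{lemma}
\begin{proof}
\emph{Step 1: rational points.}
Let $P$ be the chain on the subsets of $\{1,\dots,N\}$ that toggles a uniformly chosen element.
For a set $U$, the function $Z\mapsto(-1)^{|U\cap Z|}$ is an eigenvector with eigenvalue $\theta=1-2|U|/N$.
The entry $f(P)(\emptyset,Z)$ depends only on $|Z|$.
If $|U|$ is even, the eigenvector takes the same value at $Z$ and at its complement.
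So there are numbers $m^N_k\ge0$ with sum $f(1)$ such that, for all $U$ of even size,
\[
f(\theta)=\sum_{k\le N/2}m_k^N\,E_k,\qquad\text{where }E_k=\mathbb E\,(-1)^{|U\cap Z_k|}
\]
and $Z_k$ is a uniformly random set of size $k$.

Fix a rational $\theta\in(-1,1)$, and let $N$ run through large factorials.
Then $|U|=N(1-\theta)/2$ is an even integer.
For fixed $k$ we have $E_k\to\theta^k$.
For $k_0\le k\le N/2$, generate $Z_k$ by drawing $k$ disjoint random pairs and picking a random element of each.
Given the pairs, the expectation is $0$ as soon as one pair has exactly one element in $U$.
So $|E_k|$ is at most the probability that none of the first $k_0$ pairs has this property, which tends to $((1+\theta^2)/2)^{k_0}$.
Since $k_0$ is arbitrary, $\max_{k\le N/2}|E_k-\theta^k|\to0$.

Pass to a subsequence along which every $m^N_k$ has a limit $\mu_k$.
Then $\sum_k\mu_k\le f(1)$, and $f(\theta)=\sum_k\mu_k\theta^k$ for all rational $\theta\in(-1,1)$.

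\emph{Step 2: monotonicity.}
Let $f_\pm(\theta)=(f(\theta)\pm f(-\theta))/2$.
We claim that both functions are non-decreasing on $[0,1]$.
Let $0\le\theta<\theta'<1$, and let $J$ be the $m\times m$ matrix with all entries $1/m$, where $m\ge2$.
Put
\[
Q=\theta\,I\otimes I+(\theta'-\theta)\,I\otimes J+(1-\theta')\,J\otimes J,\qquad
P=\begin{pmatrix}0&Q\\Q&0\end{pmatrix}\in\mathcal U .
\]
The diagonal blocks of $f(P)$ equal $f_+(Q)$ and the other two equal $f_-(Q)$, so both matrices are non-negative.
For $h=f_\pm$, the spectral decomposition of $Q$ gives
\[
h(Q)=h(\theta)\,I\otimes I+(h(\theta')-h(\theta))\,I\otimes J+(h(1)-h(\theta'))\,J\otimes J .
\]
Among its entries are $(h(1)-h(\theta'))/m^2$ and $(h(\theta')-h(\theta))/m+(h(1)-h(\theta'))/m^2$.
Letting $m\to\infty$, we get $h(\theta)\le h(\theta')\le h(1)$, as claimed.

On the rationals in $[0,1)$, the monotone functions $f_+$ and $f_-$ agree with the even and odd parts of $\sum_t\mu_t\theta^t$, which are continuous.
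So they agree with them on all of $[0,1)$.
Monotonicity at $1$ shows that $\nu_0=f_+(1)-\sum_{t\text{ even}}\mu_t$ and $\nu_1=f_-(1)-\sum_{t\text{ odd}}\mu_t$ are non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
One implication is Lemma~\ref{lem:sound}.
For the other, by LOC it suffices to consider connected graphs.
Folding two copies of such a graph and using CO gives
\[
F((x+y)A,\,b+b')=F(xA,b)+F(yA,b')\qquad\text{for }x,y>0 .
\]
With $b=b'=0$ we get $F(xA,0)=xF(A,0)$.
With $b'=0$ we see that $F(xA,b)-xF(A,0)$ does not depend on $x$.
This difference is non-negative, as we see by letting $x\to0$, and it is additive in $b$.
Since $P$ determines a connected symmetric $A$ up to a scalar, it follows that
\[
F(A,b)=bM(P)+F(A,0)\qquad\text{with }M(P)\ge0 .
\]
Every morphism between chains in $\mathcal U$ is realized by a contraction, as computed in Lemma~\ref{lem:sound}.
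Applying CO to $(A,b)$ and to $(A,0)$ shows that $M$ is a kernel on $\mathcal U$.
By Lemmas~\ref{lem:spec} and~\ref{lem:pos}, $bM(P)$ gives the first three terms in the theorem.

Let $M'(P)$ be the matrix whose rows all equal $F(A,0)/\sum_v\deg(v)$.
This vector depends only on $P$.
Contraction preserves the sum of degrees, so $M'$ is also a kernel on $\mathcal U$.
By Lemma~\ref{lem:spec}, $M'(P)=h(P)$ for some function $h$.
The two rows of $M'(K_\theta)$ are equal, which forces $h(\theta)=0$ for $\theta<1$.
So every row of $M'(P)$ is $h(1)$ times the stationary distribution $\deg/\sum_v\deg(v)$.
Thus $F(A,0)=\xi\deg$ with $\xi=h(1)\ge0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:named} and~\ref{thm:ext}}\label{app:named}

Let $L_t$ be the path $0\to1\to\dots\to t$ with unit edge weights and $b=\delta_0$.
For the measures of Theorems~\ref{thm:par} and~\ref{thm:dist}, its last node has centrality $\alpha_t$ or $\mu_t$.
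To treat both cases together, we write $\alpha_t$ for this number.
In the distributed case, $\kappa$ denotes the mass of the clock.

\begin{proof}[Proof of Theorem~\ref{thm:named}]
\emph{a.} DED implies ED, so Theorem~\ref{thm:par} or~\ref{thm:dist} applies.
Isolated nodes give $\alpha_0=0$.
For $t\ge2$, removing the first edge of $L_t$ makes the centrality of node $t$ zero.
By DED it was zero before, so $\alpha_t=0$.
In the distributed case, the same argument for $L_2$ with a loop added at node $2$ gives $\nu(0,1)=0$.
So $F$ equals $\alpha_1bA$ or $\alpha_1bP$.
Conversely, removing an edge $(u,w)$ changes $A$ and $P$ only at entries $(u,v)$ with $A(u,v)>0$, so these measures satisfy DED.

\emph{b.} BL gives $\alpha_0=1$.
Put $a=\alpha_1$.
Add to $L_t$ an isolated node of weight $\alpha_t$, which is then tied with node $t$.
After the operation in DL, the two centralities are $a\alpha_t$ and $\alpha_{t+1}$.
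Hence $\alpha_t=a^t$ for all $t$.
In the parallel case, the condition on the radius of convergence means $a\le1/\rho$.
In the distributed case, summability gives $a<1$.
Moreover, an isolated node of weight $\kappa$ is tied with a node of weight $1$ whose only edge is a loop.
After the operation their centralities are $a\kappa$ and $\kappa-1$.
So $\kappa=1/(1-a)=\sum_t\alpha_t$, which means $\nu=0$.
Conversely, Katz centrality and PageRank satisfy BL, and the operation multiplies their values on the original nodes by $a$.

\emph{c.} By Theorem~\ref{thm:par} and BL, $F(G)=bf(A)$ for an entire function $f$ with non-negative coefficients and $f(0)=1$.
A node of weight $1$ whose only edge is a loop of weight $x$ is tied with an isolated node of weight $f(x)$.
LA gives $f(x+y)=f(x)f(y)$ for $x,y>0$.
So $f(x)=e^{ax}$ with $a=f'(0)\ge0$.
Conversely, $e^{a(A+yI)}=e^{ay}e^{aA}$, and BL is clear.

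\emph{d.} By Theorem~\ref{thm:sc}, the measure is given by a clock, or by one clock for each $\lambda$.
Since $\mu(C_n)(0,i)=\bar\mu(i,n)$, CY holds exactly when each of these clocks has $\bar\mu(i,n)=1/n$ for all $i$ and $n$.
In that case $\mu_t\le1/n$ for every $n$, so $\mu_t=0$ and $\nu(i,n)=1/n$.
Thus CY holds exactly for the uniform clock, and for this clock
\[
\mu(X)=\frac1\tau\sum_{i<\tau}\Pi X^i=\lim_{T\to\infty}\frac1T\sum_{t<T}X^t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Part \emph{a} follows from Theorem~\ref{thm:dist}, because CY holds exactly for the uniform clock.

For part \emph{b}, Theorem~\ref{thm:par} gives $F(G)=bf(A)$ with $f(x)=\sum_t\alpha_tx^t$.
Fix $0<r<\rho$, and consider the cycle $(rC_n,\delta_0)$.
The centralities sum to $f(r)$ and are all equal, while the node $t\bmod n$ has centrality at least $\alpha_tr^t$.
So $\alpha_tr^t\le f(r)/n$ for every $n$, and all coefficients vanish.
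Finally, every normalization of Eigenvector centrality ties the nodes of such cycles and is not identically zero.
\end{proof}

\end{document}
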